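# A Min-Cut Formula for the Selection Leakage of Secure Submodel Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Secure submodel aggregation hides which shards each user trains, but only conditionally on the aggregate. We determine, to leading order, how much the aggregate itself reveals about these selections. We consider any fixed architecture with $\Theta(s)$ shards per layer and $\Theta(s\log s)$ resource-limited users, who select shards uniformly at random in fractions bounded away from 0 and 1. Either the updates are i.i.d. Gaussian, or the server observes the number of contributors to each submodel. The leakage equals a minimum cut built from the architecture, and the minimizing cut identifies layers whose selections lose all but a vanishing fraction of their entropy. For a chain of $L$ equal layers with disclosed counts, the transition is all-or-nothing. It occurs when the users' selection entropies per shard sum to $(1-1/L)\frac s2\log s$.**

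## I. Introduction

Secure aggregation (SA) lets a server add model updates without seeing them individually [2]. In submodel training, devices with limited resources update only part of the model [3], [4]. Sami and Güler [1] showed that combining the two is unsafe if the server knows which part each user has trained. Their protocol, SESA, divides each layer into shards and hides every user's choice of shards.

The guarantee in [1] is conditioned on the aggregate. However, a submodel updated by more users tends to have a larger aggregate, so the aggregate carries information about the choices. No protocol that delivers the aggregate can remove this information. Our goal is to measure it.

Reference [5] notes that a submodel with a single contributor is exposed, and [6] bounds what a sum reveals about one update. Our problem is closer to binary matrix factorization, since the contributor counts between two layers are the product of two selection matrices. The recovery results in [7]–[10] need linearly independent components, which here means at most $s$ users. Factorization with a number of components proportional to $s$ is studied by statistical-physics methods in [11]. When one factor is known, the problem becomes coin weighing, whose threshold is known [12], [13]. In our setting, no factor is known, each factor can take part in several products, and the users outnumber the shards by a logarithmic factor.

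Under the assumptions of Section II, our contributions are as follows:

- We give the leakage to leading order for every fixed architecture, including unequal layers and skip connections, with heterogeneous users and arbitrary submodel sizes.
- We give the remaining entropy of every set of layers. Some layers can be exposed while others stay hidden.
- We show that above the last transition, the average user leaks a vanishing fraction of its selection.

These results concern entropy. We do not claim exact recovery or an efficient attack.

## II. Problem Formulation

Logarithms are binary, and $h$ is the binary entropy function.

**Submodel training.** The architecture is a fixed simple graph $(\mathcal V,\mathcal E)$, whose vertices are layers and whose edges are weight matrices. Layer $v$ has $s_v=\Theta(s)$ shards, where $s\to\infty$, and $m=\sum_v s_v$. As in [1], a submodel consists of the weights between two shards $t,u$ of adjacent layers. We then write $t\sim u$. Each submodel on edge $e$ has $D_e\ge1$ parameters.

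There are $N$ honest surviving users, of whom $n=\Theta(s\log s)$ are *resource-limited*. Such a user $i$ selects a uniformly random set of exactly $B_{iv}s_v$ shards in layer $v$, where $B_{iv}\in[\beta,1-\beta]$ for a fixed $\beta>0$. Selections are independent across users and layers.

The other users train the full model, except for $o(n)$ users with arbitrary independent selections. This exception accommodates the weakest user of [1], who selects one shard per layer. The exceptional selections have entropy $o(ns)$, so we treat them as known.

Let $Z\in\{0,1\}^{m\times n}$ record the selections of the resource-limited users. Write $z_t$ for its rows, $Z^i$ for its columns, and $Z_U$ for the rows in a set of layers $U$. For $t\sim u$, the *count* is $M_{tu}=\langle z_t,z_u\rangle$. Put
$$H_v=\sum_{i=1}^n h(B_{iv}),$$
so that $H(Z_v)=s_vH_v-O(n\log s)$.

**Threat model.** The server and its colluders are honest but curious, and they subtract the colluders' updates. We model the entries of each honest update on its selected submodels as i.i.d. $\mathcal N(0,1)$, and we neglect quantization. Given $Z$, the block $G_{tu}$ of the aggregate $G$ therefore has $D_e$ independent entries distributed as
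$$\mathcal N(0,\,M_{tu}+b_{tu}).$$
Here $b_{tu}$ is the known number of other contributors.

**Secure aggregation.** Under a correct protocol satisfying the privacy condition [1, (10)], the adversary learns $G$ and nothing further about $Z$. This leads to the question:

- *How large is $I(Z;G)$, and which layers does it concern?*

Define
$$\ell_e=\tfrac12\log^+\!\big(n\min\{1,D_e/N^2\}\big),\qquad
c(W)=\sum_{v\in W}s_vH_v+\sum_{e=vv'\not\subseteq W}s_vs_{v'}\ell_e \tag{1}$$
for $W\subseteq\mathcal V$. The cost $c(W)$ corresponds to describing the selections in $W$ and then describing each remaining count with $\ell_e$ bits.

## III. Leakage Through the Aggregate

Consider the two users of [1, Fig. 2], who select one and two of three shards. Their count matrix is a single entry plus a $2\times2$ block of ones. This decomposition is unique, so the counts reveal both selections. In general, the server can estimate the counts from the energies of the blocks. Let
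$$\Delta_e=\lceil N/\sqrt{D_e}\rceil,\qquad Q_{tu}=\lfloor M_{tu}/\Delta_e\rfloor .$$
Then $\log^+(\sqrt n/\Delta_e)=\ell_e+O(1)$.

**Lemma 1.** *(Resolution) $H(Q\mid G)=O(s^2)$, and $I(M_{tu};G_{tu})\le\ell_e+O(1)$.*

*Proof.* The estimate $\hat M=\|G_{tu}\|^2/D_e-b_{tu}$ has mean squared error at most $2N^2/D_e\le2\Delta_e^2$. Hence the integer $Q_{tu}-\lfloor\hat M/\Delta_e\rfloor$ has bounded second moment and bounded entropy. This proves the first claim.

Since $\operatorname{Var}M_{tu}\le n/4$, we have $H(Q_{tu})\le\ell_e+O(1)$. It remains to bound $I(M_{tu};G_{tu}\mid Q_{tu})$, which is zero if $\Delta_e=1$. Otherwise $\Delta_e\le2N/\sqrt{D_e}$. Except with probability $e^{-\Omega(n)}$, the variance $M_{tu}+b_{tu}$ lies in $[\beta^2N/4,N]$. Two variances in this range that differ by at most $\Delta_e$ give block laws at divergence $O(D_e\Delta_e^2/N^2)=O(1)$. Indicating whether the variance is in this range costs one bit, and the exceptional event contributes $o(1)$. ∎

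The main task is now a lower bound on the entropy of $Q$. The difficulty is that the counts might satisfy hidden dependencies, as the entries of a low-rank matrix do.

## IV. Structure of the Posterior

We show that the server's uncertainty about each column of $Z$ is essentially confined to a common subspace over $\mathbb F_2$, and that sums of columns fill this subspace. A subspace costs at most $m^2=o(ns)$ bits to describe, which is where $n\gg s$ matters.

We use two standard consequences of $D(P\|P_0)\le D$:
$$\mathbb E_P\log^+\frac{dP}{dP_0}\le D+1,\qquad P(E)\le\frac{D+1}{\log(1/P_0(E))}. \tag{2}$$

For independent $X,X'$ in $\mathbb F_2^m$, the entropic Ruzsa distance is
$$d[X;X']=H(X\oplus X')-\tfrac12H(X)-\tfrac12H(X').$$
It depends only on the two laws and satisfies the triangle inequality. We use the following form of the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [14, Thm. 1.8]: *for every $X$ there is a subspace $\Gamma$ such that $d[X;\mathsf U_\Gamma]\le6\,d[X;X]$, where $\mathsf U_\Gamma$ is uniform on $\Gamma$.*

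Fix a small $\varepsilon>0$ and a set $U\subseteq\mathcal V$, and let $\mathcal O=(Q,Z_U)$. Put
$$J=\lceil52/\varepsilon^2\rceil,\qquad k=2^J,\qquad \delta=\varepsilon^2/8.$$
The notation $Z\bmod\Gamma$ lists the cosets of all the columns.

**Linear structure.** The next proof uses the pinning method of [15]. Passing from saturated entropy to a subspace through [14] is also the approach taken for Reed–Muller codes in [16].

**Lemma 2.** *(Subspace) For large $s$, there is a random subspace $\Gamma\subseteq\mathbb F_2^m$, vanishing on the rows of $U$, with the following properties. Write $\mathcal O'=(\mathcal O,\Gamma,Z\bmod\Gamma)$.*

1. *$H(Z\bmod\Gamma\mid\mathcal O,\Gamma)\le2\varepsilon nm$.*
2. *Order the columns uniformly at random, and condition on the order. For every $P\le\delta n$, the modulo-2 sum of columns $P+1,\dots,P+k$ has entropy at least $\mathbb E\dim\Gamma-3\varepsilon m$ given $\mathcal O'$ and the first $P$ columns.*

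*Proof.* Among all random subspaces that are jointly distributed with $Z$ and vanish on $U$, choose $\Gamma$ within 1 of the infimum of
$$\Psi(\Gamma)=\mathbb E\dim\Gamma+\frac1{\varepsilon n}H(Z\bmod\Gamma\mid\mathcal O,\Gamma).$$
The space of all vectors vanishing on $U$ has $\Psi\le m$. This gives property 1.

Let $e(P)$ be the entropy in property 2. It is nonincreasing in $P$, so it suffices to bound it at one $P\in[\delta n,2\delta n]$.

The entropy of the next column, given $\mathcal O'$ and the first $P$ columns, is also nonincreasing and lies in $[0,m]$. For some $P$ in this range, it drops by $O(m/n)=o(1)$ over the next $k$ steps. Those $k$ columns then have conditional total correlation $o(1)$. By Pinsker's inequality and continuity of entropy, making them conditionally independent changes $e(P)$ by $o(m)$. The same holds if their indices are drawn with replacement from the remaining indices.

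Fix the value $\omega$ of $\mathcal O'$ and of the first $P$ indices and columns. For a tuple $\mathbf i$ of $r$ indices drawn in this way, let $Y_{\mathbf i}$ be the modulo-2 sum of independent samples from the corresponding posterior column laws. Put $e_r=\mathbb E_{\mathbf i}H(Y_{\mathbf i})$. Then $\mathbb E_\omega e_k=e(P)+o(m)$.

The sequence $e_r$ is nondecreasing and at most $m$. Hence some power of two $r<k$ satisfies
$$\mathbb E_{\mathbf i,\mathbf i'}\,d[Y_{\mathbf i};Y_{\mathbf i'}]=e_{2r}-e_r\le m/J.$$
Fix $\mathbf i'$ for which the average over $\mathbf i$ is at most $m/J$. The triangle inequality gives $d[Y_{\mathbf i'};Y_{\mathbf i'}]\le2m/J$. By [14] and the triangle inequality again, there is a subspace $\Gamma'=\Gamma'(\omega)$ with
$$\mathbb E_{\mathbf i}\,d[Y_{\mathbf i};\mathsf U_{\Gamma'}]\le13m/J.$$

For any $Y$,
$$2d[Y;\mathsf U_{\Gamma'}]=2H(Y\bmod\Gamma')+\dim\Gamma'-H(Y).$$
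This is at least $H(Y\bmod\Gamma')$, and at least $\dim\Gamma'-H(Y)$. So $\dim\Gamma'\le e_k+26m/J$. An independent sum has at least the entropy of one summand, so the average column has entropy at most $26m/J$ modulo $\Gamma'$. Consequently,
$$H(Z\bmod\Gamma'\mid\mathcal O',\Gamma')\le P(m+\log n)+26nm/J\le\varepsilon^2nm .$$

Intersect $\Gamma'$ with the vectors vanishing on $U$, and call the result $\Gamma''$. Since $\mathcal O$ contains $Z_U$, and describing $\Gamma$ and $\Gamma'$ costs $o(nm)$ bits,
$$\Psi(\Gamma'')\le e(P)+\varepsilon^2m+\big(\Psi(\Gamma)-\mathbb E\dim\Gamma\big)+\varepsilon m+o(m).$$
Property 2 now follows from $\Psi(\Gamma)\le\Psi(\Gamma'')+1$. ∎

Choose an information set $\mathcal I$ for $\Gamma$, that is, a set of coordinates onto which $\Gamma$ projects bijectively. It contains no row of $U$. We call its rows *free* and the others *checked*.

**Block sums.** Put
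$$R=\lceil(\log k+8)/\varepsilon\rceil,\qquad w=2^Rk,\qquad g=\tfrac12\log w,\qquad q=\lfloor\delta n/w\rfloor .$$
Independently of $(Z,\Gamma)$, draw a uniformly random family $\mathcal P$ of $q$ disjoint blocks of $w$ columns. Each block is split uniformly into halves $P_j^+$ and $P_j^-$. Define the integer vectors
$$Y_j=\sum_{i\in P_j^+}Z^i-\sum_{i\in P_j^-}Z^i.$$

Let $\varphi$ be the law on $\mathbb Z$ proportional to $e^{-x^2/w}$. We use the same letter for its product powers. Its normalizing sum lies in $[\sqrt w,3\sqrt w]$, so $\varphi\le2^{-g}$.

The next lemma uses the fact that a sum and a difference have the same parity, a device familiar from recursive coin-weighing designs [17].

**Lemma 3.** *(Block sums) Let $Y$ consist of all $Y_j$ restricted to $\mathcal I$. The conditional law of $Y$ given $(\mathcal O',\mathcal P)$ has expected divergence at most $5\varepsilon gqm$ from $\varphi$.*

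*Proof.* For $0\le r\le R$, draw $q_r=2^{R-r}q$ disjoint balanced blocks of size $2^rk$. Let $E_r$ be the joint entropy of their signed sums on $\mathcal I$, given $\mathcal O'$ and the blocks.

Pair up these signed sums. Let $S$ be the family of pairwise sums and $S'$ the family of pairwise differences. Each is distributed as a family at level $r+1$, and together they determine the family at level $r$. Since $S\equiv S'\pmod2$, under the same conditioning we have
$$2E_{r+1}-E_r=I(S;S')\ge H(S\bmod2).$$

Apply the chain rule to $S\bmod 2$. In each term, condition on the columns of the earlier blocks and on all but $k$ columns of the current block. The coset of each sum modulo $\Gamma$ is known, so restricting to $\mathcal I$ loses no entropy. Lemma 2 gives
$$H(S\bmod2)\ge q_{r+1}(\mathbb E|\mathcal I|-3\varepsilon m).$$
By induction, $E_R\ge\frac{qR}2(\mathbb E|\mathcal I|-3\varepsilon m)$.

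For fixed $Z$, the random balanced signs give $\mathbb EY_j(u)^2\le w$. Therefore $\mathbb E[-\log\varphi(Y)]\le q\,\mathbb E|\mathcal I|(g+4)$. Subtracting $E_R$ leaves at most
$$qm\big(\tfrac12\log k+4+\tfrac32\varepsilon R\big)\le5\varepsilon gqm. \qquad ∎$$

**Anti-concentration.** We need a variant of the theorem of Rao and Yehudayoff [18] for bounded integer vectors. The proof follows their Fourier and encoding argument. Write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 4.** *(Inner products) Fix $w\in\mathbb N$, $\lambda>0$ and $0<\varepsilon<1/6$. There is $a>0$ such that the following holds for large $q$. Let $\nu\le2^{aq-q}$ and $\mu\le2^{-\lambda q}$ be subprobability mass functions on $\{0,1\}^q$ and $\{-w,\dots,w\}^q$, respectively. For any sets $\mathcal L(\xi)$ of at most $q^{1/2-3\varepsilon}$ integers,*
$$(\nu\otimes\mu)\{(\xi,y):\langle\xi,y\rangle\in\mathcal L(\xi)\}\le2q^{-\varepsilon}.$$

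*Proof.* The claim is immediate if $\nu$ has mass at most $1/q$. Otherwise normalize it, so that $\nu\le2^{2aq-q}$.

Call $x\in\{-2w,\dots,2w\}^q$ *bad* if $\nu\{\langle\xi,x\rangle=0\}\ge q^{-1/2+\varepsilon}$. It suffices to show that at most $2^{\lambda q/2}$ vectors are bad. Indeed, taking $x=y-y'$ then gives
$$\mathbb E_\xi\sum_z\mu\{y:\langle\xi,y\rangle=z\}^2\le q^{-1/2+\varepsilon}+2^{-\lambda q/2},$$
and the lemma follows by Cauchy–Schwarz.

Put $f_x(\theta)=\mathbb E\,e^{2\pi\mathrm i\theta\langle\xi,x\rangle}$ and $\gamma=q^{-1/2+\varepsilon}/(32w)$. Let $\Theta$ be the set of $\theta\in[0,1]$ with $\|r\theta\|>\gamma$ for all $1\le r\le4w$. Its complement has measure at most $q^{-1/2+\varepsilon}/4$. By Fourier inversion, a bad $x$ has $|f_x(\theta)|\ge q^{-1/2}$ on a subset of $\Theta$ of measure at least $q^{-1/2}$.

Fix $\theta\in\Theta$. Let $p_j=\nu(\xi_j=1\mid\xi_{<j})$, and let $F_j$ be the conditional expectation of $e^{2\pi\mathrm i\theta\langle\xi,x\rangle}$ given $\xi_{\le j}$. Given $\xi_{<j}$, the two possible values $F^1,F^0$ of $F_j$ differ in angle by $2\pi\alpha_j$. Here $\alpha_j=\theta x_j+\phi_j$, and $\phi_j$ depends only on $\xi_{<j}$ and $x_{>j}$. If the angle is undefined, take $\phi_j=0$. We have
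$$|F_{j-1}|^2=\mathbb E[|F_j|^2\mid\xi_{<j}]-p_j(1-p_j)|F^1-F^0|^2,$$
$$|F^1-F^0|^2\ge\sin^2(\pi\alpha_j)\,(|F^1|+|F^0|)^2.$$
Iterating gives
$$|f_x(\theta)|^2\le\mathbb E\prod_j\big(1-p_j(1-p_j)\sin^2\pi\alpha_j\big). \tag{3}$$

Let $\mathcal J(\xi)=\{j:p_j\notin[1/4,3/4]\}$. The factor $(2\nu(\xi_j\mid\xi_{<j}))^{-1/2}$ has conditional mean at most 1, and at most $0.97$ when $j\in\mathcal J$. The product of these factors is at least $2^{-aq}$. Hence $\mathbb E\,0.97^{-|\mathcal J|}\le2^{aq}$, and so $|\mathcal J|\le50aq$ except with probability $2^{-aq}$.

Suppose $|f_x(\theta)|\ge q^{-1/2}$. Then with probability at least $1/(4q)$, the product in (3) is at least $1/(2q)$ and $|\mathcal J|\le50aq$.

For fixed $\xi$, count the vectors $x$ for which this occurs, by choosing $x_q,\dots,x_1$ in turn. At $j\notin\mathcal J$, at most one value of $x_j$ gives $\|\alpha_j\|<\gamma/2$. Every other value contributes a factor of at most $1-3\gamma^2/16$. Such values can therefore be used only $O(q^{1-2\varepsilon}\log q)$ times, and the count is at most $(4w+1)^{50aq}2^{o(q)}$.

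Averaging over $\xi$ and $\theta$ loses only polynomial factors. A sufficiently small $a$ gives the required bound. ∎

## V. Theoretical Analysis

We now state the results, under the assumptions of Section II.

**Theorem 1.** *(Leakage) For every $U\subseteq\mathcal V$,*
$$I(Z;G)=\min_{W\subseteq\mathcal V}c(W)+o(ns),$$
$$H(Z_U\mid G)=\min_{W\supseteq U}c(W)-\min_{W\subseteq\mathcal V}c(W)+o(ns).$$
*Both formulas also hold with the counts $M$ in place of $G$, with $\ell_e=\frac12\log n$.*

**Remark 1.** *Join a source to a node for each edge $e=vv'$, with capacity $s_vs_{v'}\ell_e$. Join this node to $v$ and $v'$ with infinite capacity, and join each $v$ to a sink with capacity $s_vH_v$. Then $\min c$ is the minimum cut. Every minimizing set $W$ is exposed, in the sense that $H(Z_W\mid G)=o(ns)$.*

**Theorem 2.** *(Individual privacy) Suppose that $c(W)-c(\emptyset)=\Omega(ns)$ for every nonempty $W$. Then*
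$$\frac1n\sum_{i=1}^nI(Z^i;G)=o(s),$$
*whereas each $H(Z^i)=\Theta(s)$. The same holds with $M$ in place of $G$, with $\ell_e=\frac12\log n$.*

Both theorems rest on the following bound.

**Proposition 1.** *(Entropy of the counts) For every $U\subseteq\mathcal V$,*
$$H(Q,Z_U)\ge\min_{W\supseteq U}c(W)-o(ns).$$

*Proof.* Use the objects of Section IV, with $\varepsilon$ fixed. Order the rows so that the free rows come first. All entropies and divergences below are conditional on $\Gamma$, and sums over sets that depend on $\Gamma$ are averaged over $\Gamma$.

**Step 1: Approximate independence of the rows.** Let $\pi=\prod_t\pi_t$ be the law under which the entries of $Z$ are independent, with means $B_{iv}$. The true law is $\pi$ conditioned on $n|\mathcal V|$ independent binomial variables taking their modal values. Thus $D(Z\|\pi)=O(n\log s)$.

Let $\kappa_t$ be the expected divergence from $\pi_t$ of the law of $z_t$ given $(z_{<t},\Gamma)$. By the chain rule,
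$$\sum_t\kappa_t\le D(Z\|\pi)+H(\Gamma)=O(s^2). \tag{4}$$

For a checked row $t$, there is a modulo-2 combination $\tau_t$ of free rows, with coefficients determined by $\Gamma$, such that $\chi_t=z_t\oplus\tau_t$ is determined by $Z\bmod\Gamma$. For free rows, set $\tau_t=\chi_t=0$.

Let $\mathcal I_t$ be the set of free rows before $t$. At step $t$, reveal $\chi_t$ and then the entries $Q_{tu}$ with $u\in\mathcal I_t$ and $u\sim t$. Let $\mathcal F_t$ consist of $\Gamma$ and everything revealed before step $t$. It is a function of $\mathcal O'$, and also a function of $(z_{<t},\Gamma)$. Lemma 2 gives
$$H(\mathcal O)+2\varepsilon nm\ge\sum_{t\notin\mathcal I}H(\chi_t\mid\mathcal F_t)+\sum_t\sum_{\substack{u\in\mathcal I_t\\u\sim t}}H(Q_{tu}\mid\mathcal F_t,\chi_t,Q_{t,<u}). \tag{5}$$

For a checked row in layer $v$, Pinsker's inequality on each coordinate gives
$$H(\chi_t\mid\mathcal F_t)\ge H(z_t\mid z_{<t},\Gamma)\ge H_v-\kappa_t-O(\sqrt{n\kappa_t}). \tag{6}$$
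By (4), these errors sum to $o(ns)$.

**Step 2: Extracting fair bits from a row.** Fix $t$, and put $\lambda=\beta^w$. Under $\pi_t$, every pattern on a block of $\mathcal P$ has probability at least $\lambda$.

Treat the blocks independently, as follows. If $z_t$ on block $j$ equals $1_{P_j^+}$ or $1_{P_j^-}$, declare the block *active* with probability $(\lambda/2)/\pi_t(\text{that pattern})$. On an active block, set $\xi_j=1$ for the first pattern and $\xi_j=0$ for the second. On every other block, let $\xi_j$ be a fresh fair bit.

Let $\mathcal A$ be the set of active blocks. Let $z^0$ be $z_t$ with each active block reset to $1_{P_j^-}$. Then
$$\langle z_t,z_u\rangle=\langle z^0,z_u\rangle+\langle\xi,y_u\rangle,\qquad y_u=\big(1_{j\in\mathcal A}Y_j(u)\big)_{j\le q}. \tag{7}$$

If $z_t$ were drawn afresh from $\pi_t$, the blocks would be active independently with probability $\lambda$. Also, $\xi$ would be uniform and independent of $(z_{<t},\Gamma,\mathcal P,\mathcal A,z^0)$. The true law has divergence at most $\kappa_t$ from this one, so
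$$H(\xi\mid z_{<t},\Gamma,\mathcal P,\mathcal A,z^0)\ge q-\kappa_t. \tag{8}$$
Likewise, for weights $r_j\in[0,1]$ determined by $(z_{<t},\Gamma,\mathcal P)$, Hoeffding's lemma and the variational formula for divergence give
$$\mathbb E\Big|\sum_j(1_{j\in\mathcal A}-\lambda)r_j\Big|=O(\zeta_t),\qquad\zeta_t=\sqrt{q(\kappa_t+1)}. \tag{9}$$
Since $q=\Theta(s\log s)$, equation (4) implies $\sum_t\zeta_t=o(qm)$.

Define
$$\mathcal X=\big(\mathcal A,z^0,\tau_t,(\langle z^0,z_u\rangle)_{u\in\mathcal I_t}\big),\qquad
\mathcal S_u=\big(\mathcal F_t,\mathcal P,\mathcal X,(y_{u'})_{u'\in\mathcal I_t,\,u'<u}\big).$$
We have $H(\mathcal X)=O(n)$, because $m\log n=O(n)$. The variables $\mathcal S_u$ and $y_u$ are functions of the conditioning variables in (8). Hence
$$q-H(\xi\mid\mathcal S_u)\le\kappa_t,\qquad\sum_{u\in\mathcal I_t}I(\xi;y_u\mid\mathcal S_u)\le\kappa_t. \tag{10}$$

**Step 3: Most vectors $y_u$ are unpredictable.** In this step, restrict every $Y_j$ to $\mathcal I_t$, and put
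$$\iota_j=\log\frac{\Pr(Y_j\mid Y_{<j},\mathcal F_t,\mathcal P)}{\varphi(Y_j)}.$$
Restriction and weaker conditioning both reduce expected divergence. Lemma 3 and (2) therefore give
$$\sum_j\mathbb E\iota_j^+\le5\varepsilon gqm+q.$$
Each $\iota_j^+$ is $O(m)$ and is determined by $(z_{<t},\Gamma,\mathcal P)$, so (9) applies after rescaling.

Let $\mathcal D_t$ be the expected divergence from $\varphi$ of $(Y_j)_{j\in\mathcal A}$ given $(\mathcal F_t,\mathcal P,\mathcal X)$. Expand it by the chain rule in $j$. Conditioning also on the earlier inactive blocks can only increase each term. Since $\mathcal X$ determines $\mathcal A$,
$$\begin{aligned}
\mathcal D_t&\le\sum_j\mathbb E[1_{j\in\mathcal A}\,\iota_j^+]+\sum_jI(Y_j;\mathcal X\mid Y_{<j},\mathcal F_t,\mathcal P)\\
&\le5\lambda\varepsilon gqm+O(m\zeta_t+n).
\end{aligned} \tag{11}$$

Expanded instead in $u$, the quantity $\mathcal D_t$ is the sum over $u\in\mathcal I_t$ of the divergences from $\varphi$ of the active coordinates of $y_u$ given $\mathcal S_u$.

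Call $y_u$ *heavy* if its probability given $\mathcal S_u$ exceeds $2^{-\lambda q}$. If it is heavy and $|\mathcal A|\ge\lambda q/2$, its log-likelihood ratio against $\varphi$ is at least
$$g\lambda q/2-\lambda q\ge g\lambda q/4.$$
By (9), $\Pr(|\mathcal A|<\lambda q/2)=O(\zeta_t/q)$. Markov's inequality, (2) and (11) now give
$$\sum_t\sum_{u\in\mathcal I_t}\Pr(y_u\text{ is heavy})\le20\varepsilon m^2+o(m^2). \tag{12}$$

**Step 4: Most counts have full entropy.** Call $\xi$ *heavy* if its probability given $\mathcal S_u$ exceeds $2^{aq-q}$, with $a$ from Lemma 4. By (2) and (10), this has probability at most $(\kappa_t+1)/(aq)$.

Given $(\mathcal S_u,\xi)$, let $\mathcal L$ be the set of values that $\langle\xi,y_u\rangle$ takes with probability at least $q^{-1/2+3\varepsilon}$. Put $p_{tu}=\Pr(\langle\xi,y_u\rangle\in\mathcal L)$.

Consider the event that the inner product lies in $\mathcal L$ and neither vector is heavy. Under the product of the two conditional marginals given $\mathcal S_u$, Lemma 4 bounds its probability by $2q^{-\varepsilon}$. By (2),
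$$p_{tu}\le\Pr(y_u\text{ is heavy})+\frac{\kappa_t+1}{aq}+\frac{I(\xi;y_u\mid\mathcal S_u)+1}{\varepsilon\log q-1}.$$
Equations (4), (10) and (12) yield
$$\sum_t\sum_{u\in\mathcal I_t}p_{tu}\le20\varepsilon m^2+o(m^2). \tag{13}$$

By (7), the pair $(\mathcal S_u,\xi)$ determines $\mathcal F_t$, $\chi_t$ and $Q_{t,<u}$. Passing from $M_{tu}$ to $Q_{tu}$ loses at most $\log\Delta_e$ bits. Therefore
$$H(Q_{tu}\mid\mathcal F_t,\chi_t,Q_{t,<u})\ge(1-p_{tu})(\tfrac12-3\varepsilon)\log q-\log\Delta_e.$$
This entropy is also nonnegative, so it is at least
$$\ell_e-(p_{tu}+3\varepsilon)\log n-O(1). \tag{14}$$

**Step 5: Rounding to whole layers.** Let $x_v$ be the number of checked rows in layer $v$. Every adjacent pair with at least one free row appears exactly once in (5). Combining (5), (6), (13) and (14),
$$H(\mathcal O)\ge\mathbb E\Big[\sum_vx_vH_v+\sum_{e=vv'}(s_vs_{v'}-x_vx_{v'})\ell_e\Big]-C\varepsilon ns-o(ns),$$
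where $C$ does not depend on $\varepsilon$.

The bracket is affine in each $x_v\in[0,s_v]$, and $x_v=s_v$ for $v\in U$. Its minimum is thus attained with every $x_v\in\{0,s_v\}$, where it equals $c(W)$ for some $W\supseteq U$. Letting $\varepsilon\to0$ completes the proof. ∎

*Proof of Theorem 1.* Put
$$F_U=H(Z_U)+I(Z;G\mid Z_U)=H(Z_U\mid G)+I(Z;G).$$
Since $Q$ is a function of $Z$, Lemma 1 and Proposition 1 give
$$F_U\ge H(Q,Z_U)-H(Q\mid G)\ge\min_{W\supseteq U}c(W)-o(ns).$$

For $W\supseteq U$, we have $F_U\le F_W$. The blocks of $G$ are independent given $Z$. Blocks on edges inside $W$ carry no further information about $Z$ given $Z_W$. Every other block contributes at most $I(M_{tu};G_{tu})\le\ell_e+O(1)$. Hence $F_W\le c(W)+O(s^2)$.

Both formulas follow from $I(Z;G)=F_\emptyset$ and $H(Z_U\mid G)=F_U-F_\emptyset$. For disclosed counts, take $\Delta_e=1$ and use $H(M_{tu})\le\frac12\log n+O(1)$. ∎

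*Proof of Theorem 2.* Divide the resource-limited users into a large constant number of nearly equal groups. Removing a group $T$ lowers each $H_v$ by at most $|T|$ and changes each $\ell_e$ by $O(1)$. With enough groups, $\emptyset$ is still the minimizer.

Given the selections $Z^T$, their counts can be absorbed into $b_{tu}$. Applying the lower bound above to the remaining users gives
$$I(Z;G\mid Z^T)\ge c(\emptyset)-o(ns).$$
Theorem 1 then gives $I(Z^T;G)=o(ns)$. The columns are independent, so $\sum_{i\in T}I(Z^i;G)\le I(Z^T;G)$. Summing over the groups proves the claim. The proof for $M$ is identical. ∎

## VI. Examples

In these examples, $B_{iv}=B_i$ as in [1], $\bar H=\sum_ih(B_i)$, and all edges have the same $\ell_e=\ell$.

**Equal layers.** Consider a chain of $L\ge2$ layers with $s$ shards each. A nonempty $W$ contains at most $|W|-1$ edges, so
$$c(W)\ge|W|s\bar H+(L-|W|)s^2\ell.$$
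It follows that
$$I(Z;G)=\min\{Ls\bar H,\ (L-1)s^2\ell\}+o(ns).$$
If $\bar H\le(1-1/L)s\ell$, all but a vanishing fraction of the selection entropy is lost. If $\bar H$ exceeds this value by a fixed factor greater than one, Theorem 2 applies.

With disclosed counts, or with $D_e\ge N^2$, the threshold is
$$\sum_ih(B_i)\sim\Big(1-\frac1L\Big)\frac s2\log s .$$
Depth thus nearly doubles the number of users needed for privacy. As $L$ grows, the threshold approaches the coin-weighing threshold [12], [13], although no layer is known in advance.

**Unequal layers.** Consider a chain with $4s,4s,s,s$ shards and $\ell=\Theta(\log s)$. With $x=\bar H/(s\ell)$,
$$I(Z;G)=s^2\ell\,\min\{10x,\ 9x+1,\ 21\}+o(ns).$$
For fixed $x<1$, all four layers are exposed. For $1<x<20/9$, the first three are exposed and the fourth retains entropy $\Omega(ns)$. For $x>20/9$, Theorem 2 applies.

**SESA.** With $s$ shards per layer, SESA needs at least $s^2+T$ survivors, where $T$ bounds the number of colluders. Our regime therefore arises for SESA when most honest survivors train the full model. Such users enter (1) only through $N$. They reduce the resolution of the counts, but give no leading-order protection once $D_e\ge N^2$ or the counts are disclosed.

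## VII. Conclusion

For random shard selection, with Gaussian updates or disclosed counts, the unavoidable leakage of secure submodel aggregation at $n=\Theta(s\log s)$ is a minimum cut to leading order. The cut weighs the entropy of each layer's selections against the precision of the counts between layers. Exact recovery, efficient attacks, and populations in which most selection fractions vanish are not covered by our analysis.
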